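# Bonferroni bounds and perfect coherence in multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous confidence bounds for false discovery proportions are admissible only if they come from closed testing. We ask how much power closed testing gains over a plain union bound, and where the gain comes from. For independent $p$-values, we show that every monotone procedure is matched, up to a small relative error, by a single-step Bonferroni procedure that has been made perfectly coherent. The price is a factor in the non-null $p$-values that depends neither on the procedure nor on the number of hypotheses. We give upper and lower bounds for this factor that nearly agree. A single Bonferroni procedure can match countably many competitors in this way. Perfect coherence is essential: if it is replaced by interpolation, even a factor that grows as a small power of the number of hypotheses is insufficient. As an application, we determine, for every family of possible signal locations, the Gaussian signal strength that monotone post hoc inference requires.

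## 1. Introduction

A *true discovery guarantee* (TDG) procedure gives a lower confidence bound for the number of false hypotheses in every subset of a family, simultaneously over the subsets. The standard construction is closed testing (Genovese and Wasserman, 2006; Goeman and Solari, 2011), and Goeman et al. (2021) proved that all admissible TDG procedures are of this form. A simpler construction tests a fixed list of statements with a Bonferroni correction and then deduces bounds for other sets, as in Durand et al. (2020).

The deduction can be made in two ways. *Interpolation* combines two bounds at a time and leads to a *coherent* procedure. *Maximization*, which gives the optimal bound of Blanchard et al. (2020), extracts every logical consequence and leads to a *perfectly coherent* procedure. Tran et al. (2026) showed that the two notions differ, and that the perfectly coherent procedures are exactly the closed testing procedures; see also Périer et al. (2026) and Clerico et al. (2026). These results describe the form of a good procedure, but not how much power is at stake.

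Closed testing has three possible advantages over the simpler construction. It may use arbitrarily elaborate local tests. It may spend the whole level $\alpha$ again on each intersection hypothesis. Finally, it is perfectly coherent. We show that, for monotone procedures based on independent $p$-values, the first two advantages together are worth only a constant factor in the non-null $p$-values, once a small relative error in the bounds is allowed (Section 3). The third can be worth a power of the number of hypotheses (Section 3.1). In this sense, closed testing amounts to the Bonferroni inequality followed by maximization.

Optimization over all monotone procedures thereby reduces to a covering problem. We use this to find the minimax signal strength for arbitrarily structured signals (Section 3.2). Section 4 discusses further consequences and the limits of the results.

## 2. Coherence and Bonferroni procedures

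Consider hypotheses indexed by a set $\mathcal I$ of size $m$, with $p$-values $p\in[0,1]^{\mathcal I}$. Let $\mathcal I_0$ and $\mathcal I_1$ index the true and false hypotheses, and put $m_1=|\mathcal I_1|$. We assume that the null $p$-values are independent of each other and of the non-null ones, and satisfy $\mathrm P(p_i\le t)\le t$. The set $\mathcal I_1$ and the law of the non-null $p$-values are unrestricted. In particular, these $p$-values may be zero. Throughout, $W$ denotes a vector of independent uniform variables on $(0,1]$.

Fix $\alpha\in(0,1)$. A TDG procedure is a measurable function $d(S;p)\in\{0,\dots,|S|\}$ such that, under every distribution in the model,
$$\mathrm P\big(d(S;p)\le |S\cap\mathcal I_1|\text{ for all }S\subseteq\mathcal I\big)\ge1-\alpha .$$
We call $d$ *monotone* if lowering $p$-values never lowers a bound. This includes closed testing with Bonferroni, Simes, Fisher or higher criticism local tests, with any fixed weights or regions.

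Suppressing $p$, one round of interpolation replaces $d(S)$ by
$$\max_{U\subseteq\mathcal I}\{d(U)-|U\setminus S|+d(S\setminus U)\}.$$
Let $\check d$ be the coherent procedure obtained by repeating this until nothing changes. The maximization of $d$ is
$$\tilde d(S)=\min\{|J\cap S| : J\subseteq \mathcal I,\ d(U)\le|J\cap U|\text{ for all }U\subseteq\mathcal I\}.$$
It is a TDG procedure with $\tilde d\ge\check d\ge d$ (Tran et al., 2026, Lemma 1), and $d$ is perfectly coherent if $\tilde d=d$. Directly from the definition, $\tilde d$ is monotone if $d$ is, and
$$\tilde d(S)\le\tilde d(S')+|S\setminus S'|\quad\text{for all }S,S'\subseteq\mathcal I.\tag{2.1}$$

A *Bonferroni procedure* is specified before seeing the data by a countable list of tests $(R_k,t_k,\zeta_k)$. Here $R_k\subseteq\mathcal I$, $t_k\in[0,1]^{R_k}$, and $\zeta_k\ge0$ is an integer. Test $k$ asserts that
$$R_k(p)=\{i\in R_k:p_i\le t_{ki}\}$$
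contains at most $\zeta_k$ true hypotheses. Its *cost* is $a_k=\mathrm P(|R_k(W)|>\zeta_k)$, and we require $\sum_ka_k\le\alpha$. By the union bound,
$$b(S;p)=\max_k\big(|S\cap R_k(p)|-\zeta_k\big)_+$$
is a monotone TDG procedure. A set $J$ is consistent with these bounds exactly when $b(\mathcal I\setminus J)=0$. Hence
$$\tilde b(S;p)=\min\{|A|:A\subseteq S,\ b(S\setminus A;p)=0\},\tag{2.2}$$
which depends only on the $p$-values in $S$.

We call $b$ *elementary* if $\zeta_k=|R_k|-1$ for all $k$. Test $k$ then rejects the intersection of the hypotheses in $R_k$ when all their $p$-values are at or below their thresholds, and its cost is $\prod_i t_{ki}$. In this case $\tilde b(S)$ is the smallest number of hypotheses needed to meet all rejected sets contained in $S$.

**Example 2.1.** For each $n\ge1$, include an elementary test for every set of size $n$, with all thresholds equal to $\alpha n/(2em)$. The total cost is at most $\sum_n(\alpha/2)^n\le\alpha$. Maximization concludes that fewer than $n$ true hypotheses have $p_i\le \alpha n/(2em)$. This is the single-step Simes bound, up to the factor $2e$.

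## 3. Perfectly coherent Bonferroni procedures

We show that the behaviour in Example 2.1 is general. For $C\ge1$, let $p^C$ be obtained from $p$ by dividing the non-null $p$-values by $C$ and leaving the null $p$-values unchanged. This vector is a device for comparing power: it represents the same experiment with a stronger signal.

We state the results for a sequence of competitors. For a single competitor, take $j=1$. Proofs are in Appendices A and B.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$ and*
$$C=2^{19}\,\delta^{-2}\,\varepsilon^{-1}\log_2^2(4/\varepsilon).$$
*For any monotone TDG procedures $d_1,d_2,\dots$, there is an elementary Bonferroni procedure $b$ with the following property. For every $j$ and every distribution in the model, with probability at least $1-\alpha-\delta$,*
$$\tilde b(S;p^C)\ \ge\ d_j(S;p)-|S\cap\mathcal I_0|-\varepsilon m_1-2\log_2j\quad\text{for all }S\subseteq\mathcal I.\tag{3.1}$$

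The procedure $b$ has the same level $\alpha$ as its competitors, and it does not depend on $\mathcal I_1$ or on the signal strengths. The constant $C$ does not depend on $m$, on $\alpha$ or on the competitors.

Consider one competitor $d$. On sets of false hypotheses, at most $\varepsilon m_1$ discoveries are lost, and none if $m_1<1/\varepsilon$. For a general set, $|S\cap\mathcal I_0|\le|S|-d(S)$ whenever $d$ makes no error. Then (3.1) gives
$$|S|-\tilde b(S;p^C)\le2\big(|S|-d(S;p)\big)+\varepsilon m_1,$$
so the bound on false discoveries is at most doubled, apart from the term $\varepsilon m_1$. A larger constant removes the doubling.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $C=(6/\varepsilon)^{14/\varepsilon}$. For any monotone TDG procedures $d_1,d_2,\dots$, there is an elementary Bonferroni procedure $b$ such that, for every $j$ and every distribution in the model, with probability at least $1-\alpha-\varepsilon$,*
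$$\tilde b(S;p^C)\ \ge\ d_j(S;p)-\varepsilon|S\cup\mathcal I_1|-3\log_2j\quad\text{for all }S\subseteq\mathcal I.\tag{3.2}$$

The dependence on $\varepsilon$ is optimal up to the logarithmic factor in Theorem 1, and up to the constant in the exponent in Theorem 2.

**Proposition 3.** *Fix $\alpha<1/2$ and $\delta<1-\alpha$. The following hold even for a single competitor, and even if $b$ need not be elementary.*

*(i) The conclusion of Theorem 1 fails for $C<1/(2\varepsilon)$.*

*(ii) For all sufficiently small $\varepsilon$, the conclusion of Theorem 2 fails for $C\le(1/\varepsilon)^{1/(9\varepsilon)}$.*

Monotonicity cannot be dropped. Suppose the digits of $p_1$ select an index $i\neq1$, and hypothesis $i$ is rejected if $p_i\le\alpha$. This procedure is valid. Taking $\mathcal I_1=\{1,i\}$ and $\varepsilon<1/2$ in either theorem would force $b$ to reject every $i\ne1$ with $p_i\le\alpha/C$, which is impossible for large $m$.

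Earlier optimality results are of a different kind. Lehmann et al. (2005) prove maximin properties of stepwise methods among monotone familywise error procedures. Goeman et al. (2019) study the power of closed testing with Simes tests. The complete class theorem of Goeman et al. (2021) covers all procedures, but leaves $2^m-1$ local tests free.

Our proofs use the minimal fragment method of Park and Pham (2024), which builds on Alweiss et al. (2021) and Frankston et al. (2021). The Park–Pham theorem replaces one monotone event by a union bound, at the price of a logarithmic factor. Applied to closed testing, it would give a separate list, with its own budget, for each local test. The new step is to obtain one list that serves them all. We do so by running the competitor on a random set of true hypotheses, with all other $p$-values set to zero.

### 3.1. Can interpolation replace maximization?

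Interpolation makes poor use of elementary tests. For a fair comparison, we allow it to start from any Bonferroni procedure, with arbitrary sets, thresholds and values $\zeta_k$. Even then it falls short. The proof is in Appendix C.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $s\ge1$ such that the following holds for all large $m$. There are a nonempty family $\mathcal G$ of $s$-element subsets of $\mathcal I$ and an elementary Bonferroni procedure $b$ such that:*

*(i) for every $J\in\mathcal G$, we have $\tilde b(J;p)\ge(1-\varepsilon)s$ whenever $\max_{i\in J}p_i\le m^{-1+2c}$;*

*(ii) for every Bonferroni procedure $b'$ and all but a fraction $\varepsilon$ of the sets $J\in\mathcal G$, we have $\check b'(J;p)\le\varepsilon s$ whenever $\min_{i\in J}p_i\ge m^{-1+c}$.*

Thus maximization can certify that almost all of $J$ is signal, while interpolation certifies almost none of it with $p$-values that are $m^c$ times smaller. In particular, Theorems 1 and 2 are false for $\check b$. The construction places many overlapping copies of a larger version of Example 3.1 of Tran et al. (2026) inside a random hypergraph.

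### 3.2. Union bounds determine the required signal strength

Let $X_i\sim N(\mu_i,1)$ be independent, with $\mu_i=0$ on $\mathcal I_0$. Let $p_i=\bar\Phi(X_i)$, where $\bar\Phi$ is the normal upper tail. For large means, a constant factor in the $p$-values is a negligible change in effect size. Proofs for this section are in Appendix D.

**Corollary 5.** *Let $\Delta>0$, and let $p'$ be obtained by adding $\Delta$ to each non-null $X_i$. There is a $\mu_0$, depending only on $\varepsilon$ and $\Delta$, such that the procedure $b$ of Theorem 2 satisfies the following. If all non-null means are at least $\mu_0$, then for each $j$, with probability at least $1-\alpha-2\varepsilon$,*
$$\tilde b(S;p')\ge d_j(S;p)-2\varepsilon|S\cup\mathcal I_1|-3\log_2j\quad\text{for all }S\subseteq\mathcal I.$$

Now let $\mathcal G$ be any nonempty family of $s$-element sets, such as spatial clusters, submatrices or pathways. Under $\mathrm P_{J,\mu}$, the false hypotheses are those in $J$, and they have mean $\mu$. For $\gamma\in(0,1)$, let $\mu_\gamma(\mathcal G)$ be the infimum of the $\mu\geq0$ for which some monotone TDG procedure satisfies
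$$\mathrm P_{J,\mu}\big(d(J;p)\ge(1-\gamma)s\big)\ge1/2\quad\text{for all }J\in\mathcal G.$$
This is the signal strength needed to certify a false discovery proportion of at most $\gamma$ on the true support.

Call a family $\mathcal R$ a *$\gamma$-cover* if every set $U$ with $|U|>\gamma s$ that is contained in a member of $\mathcal G$ contains a member of $\mathcal R$. Let $q_\gamma$ be the largest $q$ for which some $\gamma$-cover has $\sum_{R\in\mathcal R}q^{|R|}\le1/2$. This is an expectation threshold in the sense of Kahn and Kalai (2007). Put $\lambda_\gamma(\mathcal G)=\sqrt{2\log(1/q_\gamma)}$.

**Theorem 6.** *There is a universal constant $K$ such that, for every $\mathcal G$, every $\alpha\le1/4$ and all $0<\varepsilon<\min(\gamma,1-\gamma)$,*
$$\lambda_{\gamma+\varepsilon}(\mathcal G)-K\sqrt{\log(1/\varepsilon)}\ \le\ \mu_\gamma(\mathcal G)\ \le\ \lambda_{\gamma-\varepsilon}(\mathcal G)+K\sqrt{\log(1/(\alpha\varepsilon))}.$$

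The error terms do not depend on $m$, $s$ or the geometry of $\mathcal G$. The closest result we know is that of Lee et al. (2025), who describe the minimax error in recovering a planted set by variants of the fractional expectation threshold. Their estimator may rely on the signal belonging to $\mathcal G$. Here the bounds must remain valid for every configuration of true and false hypotheses.

## 4. Discussion

Tran et al. (2026) combine confidence statements by Boole's inequality before maximizing, so that error levels add up. Theorems 1 and 2 offer another trade-off. Any $n$ monotone procedures, each at level $\alpha$, can be replaced by one procedure at level $\alpha$. Compared with matching one of them, matching all of them costs only $O(\log n)$ further discoveries.

The replacement is also more robust. An elementary Bonferroni procedure is valid as soon as $\mathrm P(p_i\le t_i\text{ for all }i\in R)\le\prod_{i\in R}t_i$ for all $R\subseteq\mathcal I_0$ and all thresholds. Hence every monotone procedure designed for independence has a counterpart that is valid under this weak form of negative dependence.

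The results are structural. The constants are large, and we give no efficient way to construct or maximize the list of tests. The error terms make the theorems uninformative for sets much smaller than $\mathcal I_1$, and for sets whose guaranteed proportion of true discoveries is very small. Positively dependent $p$-values are not covered.

## Appendix A. Results and proofs relating to Theorems 1 and 2

### A.1. Technical results

A *box* is a pair $(U,t)$ with $U\subseteq\mathcal I$ and $t\in\{1,\frac12,\frac14,\dots\}^U$. Its size is $|U|$ and its volume is $v(U,t)=\prod_{i\in U}t_i$. A vector $z$ lies in the box if $z_i\le t_i$ for all $i\in U$. For $T\subseteq U$, the *restriction* $(T,t)$ keeps only the thresholds on $T$.

We write $z[y_T]$ for the vector $z$ with its coordinates in $T$ replaced by those of $y$. The word "first" refers to a fixed ordering of the subsets of $\mathcal I$.

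Fix an integer $u\ge1$, a real number $s\ge u$ and $\theta\in(0,1]$. Let $Z$ have independent coordinates, each uniform on $(0,1]$ with probability $\theta$ and zero otherwise. We treat two cases together, with constants
$$\Lambda=16\log_2(2s/u)\ \text{ in case (a)},\qquad\Lambda=16s/u\ \text{ in case (b)}.$$
Case (a) serves Theorem 1, and case (b) serves Theorem 2.

A *witness rule* assigns measurably to each $z\in[0,1]^{\mathcal I}$ a family $\mathcal F(z)$ of subsets of $\mathcal I$, each of size at most $s$. We say that $z$ *supports* the box $(U,t)$ if the following hold for every $y$ with $0<y_i\le t_i$ on $U$.

- **(S1)** $\mathcal F(z[y_U])$ is nonempty. In case (a), it contains a subset of $U$.
- **(S2)** If $T\subseteq U$ and $S\in\mathcal F(z[y_T])$, then $|T|\ge u$ and $S\in\mathcal F(z[y_{T\cap S}])$.

The first lemma adapts the fragment argument of Park and Pham (2024).

**Lemma 7.** *For any witness rule there is a random family $\mathcal B$ of boxes of size at least $u$, defined jointly with $Z$, such that every box supported by $Z$ has a restriction in $\mathcal B$, and*
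$$\mathrm E\sum_{(T,t)\in\mathcal B}(\theta/\Lambda)^{|T|}v(T,t)\le\mathrm P(\mathcal F(Z)\neq\varnothing).\tag{A.1}$$

*Proof.* Consider case (a). Let $\ell=\lfloor\log_2(2s/u)\rfloor$ and $k_a=s2^{-a}$, so that $k_\ell<u$. Independently of $Z$, draw colours $\chi_i$ uniformly from $\{1,\dots,\ell\}$ and variables $V_i$ uniformly from $(1/2,1]$, all independent.

For a vector $z$ and a colouring, an *$a$-witness* is a set in $\mathcal F(z)$ that has no colour above $a$ and at most $k_{a-1}$ elements of colour $a$. Let $\Sigma_a$ consist of the elements of colour $a$ in the first $a$-witness, with $\Sigma_a=\varnothing$ if there is none. To *plant* $(T,t)$ with colour $a$ is to replace $(Z_i,\chi_i)$ by $(t_iV_i,a)$ for all $i\in T$.

If $u\le|T|\le s$, there is a unique $a\in\{1,\dots,\ell\}$ with $k_a<|T|\le k_{a-1}$. Put $(T,t)$ in $\mathcal B$ if $T\subseteq\Sigma_a$ after planting $(T,t)$ with this colour. No other boxes are included.

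Let $Z$ support $(U,t)$. By (S1), planting $U$ with colour $1$ produces a $1$-witness. Suppose that planting some subset of $U$ with colour $a$ produces an $a$-witness. Take an inclusion-minimal such subset $T$, and let $S$ be the first $a$-witness after planting it. By (S2), we have $|T|\ge u$, and $S$ is still an $a$-witness if only $T\cap S$ is planted. Minimality gives $T\subseteq S$. Hence $T\subseteq\Sigma_a$ and $|T|\le k_{a-1}$.

If $|T|>k_a$, then $(T,t)\in\mathcal B$. Otherwise $a<\ell$, because $k_\ell<u$, and planting $T$ with colour $a+1$ makes $S$ an $(a+1)$-witness. Repeating the argument, we find a restriction in $\mathcal B$ within $\ell$ steps.

For (A.1), fix $T$ of size $n\in[u,s]$ and the corresponding $a$. After planting $(T,t)$, the configuration has the law of $(Z,\chi)$ conditioned on the event
$$\{t_i/2<Z_i\le t_i\text{ and }\chi_i=a\text{ for all }i\in T\}.$$
These events are disjoint for different $t$, and have probability $(\theta/(2\ell))^nv(T,t)$. Therefore
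$$\sum_t\Big(\frac{\theta}{2\ell}\Big)^nv(T,t)\,\mathrm P\big((T,t)\in\mathcal B\big)\le\mathrm P\big(T\subseteq\Sigma_a(Z,\chi)\big).\tag{A.2}$$
The set $\Sigma_a$ has at most $k_{a-1}<2n$ elements, and it is empty unless $\mathcal F(Z)\ne\varnothing$. So the right side, summed over all $T$ of size $n$, is at most $4^n\,\mathrm P(\mathcal F(Z)\ne\varnothing)$. Multiplying by $8^{-n}$ and summing over $n$ gives (A.1), since $16\ell\le\Lambda$.

In case (b), use no colours, and let $\Sigma$ be the first witness, or $\varnothing$ if there is none. Put $(T,t)$ in $\mathcal B$ if $|T|\ge u$ and $T\subseteq\Sigma$ after planting. One application of the minimality argument gives a restriction in $\mathcal B$. Inequality (A.2) holds with $\ell=1$. For $n\ge u$, the set $\Sigma$ has at most $(es/n)^n\le(4s/u)^n$ subsets of size $n$. Multiplying by $(8s/u)^{-n}$ and summing gives (A.1). ∎

Now let $d$ be a monotone, perfectly coherent TDG procedure, and write $N(z)=\{i:z_i>0\}$. Given $N(Z)$, the vector $Z$ follows the model with $\mathcal I_0=N(Z)$. Hence
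$$\mathrm P\big(d(N(Z);Z)>0\mid N(Z)\big)\le\alpha.\tag{A.3}$$

Call $z$ *favourable* to the box $(U,t)$ if

1. $z$ vanishes on $U$;
2. $d(N(z);z)=0$;
3. $d(S;z[t_U])\ge u$ for some $S\subseteq U\cup N(z)$ with $|S|\le s$, where in case (a) we require $S\subseteq U$.

Fix $\kappa\ge1$. A box is *heavy* if $Z$ is favourable to it with probability at least $\kappa^{-u}$, and *light* otherwise. For $x_i>0$, let $\underline x_i$ be the largest power of two not exceeding $x_i$.

**Lemma 8.** *Let $C\ge32\kappa\Lambda^2/\theta$. There is a list of elementary tests of total cost at most $4^{-u}\alpha$ such that every Bonferroni procedure $b$ containing them has the following property. For all $S$ with $|S|\le s$ and all $x\in[0,1]^S$, there is a set $U\subseteq S$ on which $x$ is positive, such that $(U,\underline x)$ is light and*
$$|S\setminus U|\le\tilde b(S;x/C)+u-1.$$

*Proof.* We apply Lemma 7 twice. The second application rounds a fractional cover, in the spirit of Pham (2024).

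*Step 1: uniform $p$-values rarely lie in a shrunken heavy box.* Use the witness rule
$$\mathcal F(z)=\{S\subseteq N(z):|S|\le s,\ d(S;z)\ge u\}.$$
By (2.1) and (A.3), we have $\mathrm P(\mathcal F(Z)\ne\varnothing)\le\alpha$.

We claim that if $z$ is favourable to $(U,t)$, then it supports $(U,t)$. Condition (S1) follows from condition 3 and monotonicity. For (S2), let $S\in\mathcal F(z[y_T])$, so that $S\subseteq (T\cap S)\cup N(z)$. Since $z$ vanishes on $U$, we have $z\le z[y_{T\cap S}]\le z[y_T]$ coordinatewise. Monotonicity gives $S\in\mathcal F(z[y_{T\cap S}])$. Together with (2.1) and condition 2, it also gives
$$u\le d(S;z)\le d(N(z);z)+|S\setminus N(z)|\le|T|.$$
This proves the claim.

Let $\mathcal B$ be given by Lemma 7, and let $L$ be a power of two in $[2\kappa\Lambda/\theta,\,4\kappa\Lambda/\theta)$. Let $D$ be the set of vectors that lie in $(U,t/L)$ for some heavy $(U,t)$. Define
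$$f(w)=\sum_{(T,t)}\mathrm P\big((T,t)\in\mathcal B\big)\,\mathbf 1\{w\text{ lies in }(T,t/L)\}.$$
A heavy box has a restriction in $\mathcal B$ with probability at least $\kappa^{-u}$, so $f\ge\kappa^{-u}$ on $D$. All boxes in $\mathcal B$ have size at least $u$, so (A.1) gives $\mathrm Ef(W)\le(2\kappa)^{-u}\alpha$. By Markov's inequality,
$$\mathrm P(W\in D)\le2^{-u}\alpha\le1/2.\tag{A.4}$$

*Step 2: a deterministic list.* Call $(U,t)$ *robust* if $|U|\le s$ and $(U\setminus A,t)$ is heavy for every $A\subseteq U$ with $|A|<u$. Use the witness rule
$$\mathcal F'(w)=\{U: w\text{ lies in }(U,t/L)\text{ for some robust }(U,t)\}.$$
This family is empty when $w\notin D$.

Every $w\notin D$ supports $(U,t/L)$ for every robust $(U,t)$. Indeed, (S1) holds with the witness $U$. Whether a set $S$ is a witness depends only on the coordinates in $S$, which gives the second part of (S2). For the first part, suppose $w[y_T]$ lies in $(S,t'/L)$ with $(S,t')$ robust. Then $w$ lies in $(S\setminus T,t'/L)$, so $|T|<u$ would imply $w\in D$.

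Apply Lemma 7 to $\mathcal F'$ with $\theta$ replaced by $1$, so that the random vector is $W$, and condition on $W\notin D$. By (A.4), some outcome gives a family $\mathcal B'$ of boxes of size at least $u$ that contains a restriction of $(U,t/L)$ for every robust $(U,t)$, and satisfies
$$\sum_{(T,t')\in\mathcal B'}\Lambda^{-|T|}v(T,t')\le2\cdot2^{-u}\alpha\le\alpha.$$
For each $(T,t')\in\mathcal B'$, take the elementary test on $T$ with thresholds $t'/(4\Lambda)$. The total cost is at most $4^{-u}\alpha$.

Finally, fix $S$ and $x$. Add to the list the tests of single hypotheses with threshold zero, which cost nothing. By (2.2), there is a set $U_0\subseteq S$ with $|S\setminus U_0|=\tilde b(S;x/C)$ and $b(U_0;x/C)=0$. Then $x$ is positive on $U_0$. Since $C\ge8\Lambda L$, we have $x/C\le\underline x/(4\Lambda L)$ on $U_0$. If $(U_0,\underline x)$ were robust, one of our tests would give $b(U_0;x/C)>0$. So it is not robust, and removing fewer than $u$ elements leaves a light box. ∎

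### A.2. Proof of Theorem 1

Replacing each $d_j$ by $\tilde d_j$, we may assume that the competitors are perfectly coherent. For each $u\ge1$ and each $j\le2^u$, apply Lemma 8 to $d_j$ in case (a), with
$$s=2u/\varepsilon,\qquad\theta=\varepsilon\delta/4,\qquad\kappa=16/\delta.$$
Then $32\kappa\Lambda^2/\theta$ equals the constant $C$ of the theorem. Let $b$ consist of all the resulting tests. Their total cost is at most $\sum_u2^u4^{-u}\alpha=\alpha$.

Fix $j$ and a distribution, and write $d=d_j$ and $J=\mathcal I_1$. Condition on the non-null $p$-values, and call them $x$. We have $\tilde b(S;p^C)\ge\tilde b(S\cap J;x/C)$, and the latter does not involve the null $p$-values. We prove (3.1) with this smaller left side. The null $p$-values can be coupled to be at least $W$, so by monotonicity we may assume that $p=(x,W_{\mathcal I_0})$.

Take $u=1+\lfloor\varepsilon m_1/2+\log_2j\rfloor$, so that $j\le2^u$ and $m_1\le s$. Let $B$ be the event that the inequality fails for some $S$. On $B$, (2.1) gives
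$$d(S\cap J;p)\ge\tilde b(S\cap J;x/C)+2u-1.$$
By Lemma 8 and (2.1), there is then a set $U\subseteq J$ such that $(U,\underline x)$ is light and $d(U;p)\ge u$. Let $Y$ be the first such set on $B$, and let $Y=\varnothing$ otherwise. This is a function of $W_{\mathcal I_0}$, and its entropy is at most $m_1\log 2\le s$.

Let $M$ contain each element of $\mathcal I_0$ independently with probability $\theta$, independently of $W$. Put $Z^\circ_i=W_i\mathbf 1\{i\in M\}$. Then $Z^\circ$ has the law of $Z$ conditioned to vanish on $J$. Let $E$ be the set of pairs $(U,z)$ with $U\subseteq J$ such that $(U,\underline x)$ is a light box and $z$ is favourable to it.

On $B$, we have $Z^\circ[\underline x_Y]\le p$. Hence $(Y,Z^\circ)\in E$ on $B$, unless $d(M;Z^\circ)>0$. By (A.3),
$$\mathrm P(B)\le\alpha+\mathrm P\big((Y,Z^\circ)\in E\big).\tag{A.5}$$
Let $\mathrm Q$ be the product of the laws of $Y$ and $Z^\circ$. Since $\theta\le1/4$ and $\theta s=\delta u/2$, the definition of a light box gives
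$$\mathrm Q(E)\le(1-\theta)^{-m_1}\kappa^{-u}\le e^{2\theta s}\kappa^{-u}\le(e/\kappa)^u.$$

To pass from $\mathrm Q$ to the joint law, we bound the mutual information by a standard argument of Shearer type. Order $\mathcal I_0$, and let $W_{<i}$ denote the coordinates preceding $i$. For a fixed $A\subseteq\mathcal I_0$, the chain rule and the independence of the $W_i$ give
$$\mathrm{MI}(Y;W_A)\le\sum_{i\in A}\mathrm{MI}\big((Y,W_{<i});W_i\big),$$
with equality when $A=\mathcal I_0$. Averaging over $A=M$, we obtain
$$\mathrm{MI}(Y;Z^\circ)\le\theta\,\mathrm{MI}(Y;W_{\mathcal I_0})\le\theta s.$$

The variational inequality $\mathrm E_{\mathrm P}g\le\mathrm{KL}(\mathrm P\|\mathrm Q)+\log\mathrm E_{\mathrm Q}e^g$, with $g=u\mathbf 1_E$, now yields
$$u\,\mathrm P\big((Y,Z^\circ)\in E\big)\le\theta s+e^u\mathrm Q(E)\le\frac{\delta u}2+\Big(\frac{e^2\delta}{16}\Big)^u\le\delta u.$$
Together with (A.5), this gives $\mathrm P(B)\le\alpha+\delta$. ∎

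### A.3. Proof of Theorem 2

Construct $b$ as in Appendix A.2, but in case (b), with
$$\eta=\varepsilon^2/6,\qquad s=s_u=3u/\varepsilon,\qquad\theta=1-\eta,\qquad\kappa=\eta^{-6/\varepsilon}.$$
Then $\kappa^{-u}=\eta^{2s_u}$ and
$$32\kappa\Lambda^2/\theta\le10^5\varepsilon^{-2}(6/\varepsilon^2)^{6/\varepsilon}\le(6/\varepsilon)^{14/\varepsilon}.$$
Make the same reductions, and define $M$ and $Z^\circ$ as before with the new $\theta$.

Let $B$ be the event that some $S$ violates (3.2) with left side $\tilde b(S\cap J;x/C)$. On $B$, take the first such $S$ and put
$$u=1+\lfloor\varepsilon|S\cup J|/3+\log_2j\rfloor.$$
Then $j\le2^u$, $|S\cup J|\le s_u$, and $d(S;p)\ge\tilde b(S\cap J;x/C)+3u-2$. Let $U\subseteq S\cap J$ be given by Lemma 8 applied to $S\cap J$.

Both $S$ and $u$ are functions of $W$. Given $W$, Markov's inequality shows that $|S\setminus(J\cup M)|\ge u$ with probability at most $\eta s_u/u=\varepsilon/2$. Outside this event, (2.1) gives
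$$d\big(U\cup(S\cap M);p\big)\ge u.$$
If also $d(M;Z^\circ)=0$, then $Z^\circ$ is favourable to the light box $(U,\underline x)$, because $Z^\circ[\underline x_U]\le p$.

For fixed $u$ with $s_u\ge m_1$, there are at most $2^{s_u}$ choices of $U\subseteq J$. For each light choice, $Z^\circ$ is favourable with probability at most $\eta^{-m_1}\kappa^{-u}\le\eta^{s_u}$. By (A.3) and the union bound,
$$\mathrm P(B)\le\alpha+\frac\varepsilon2+\sum_{u\ge1}(2\eta)^{s_u}\le\alpha+\frac\varepsilon2+3\eta\le\alpha+\varepsilon.\qquad∎$$

## Appendix B. Proof of Proposition 3

*(i)* Let $n=\lceil\log_2(1/\alpha)\rceil$ and
$$d(S;p)=(|S|-n)_+\,\mathbf 1\{\max_{i\in\mathcal I}p_i\le1/2\}.$$
An error requires more than $n$ true hypotheses, all with $p_i\le1/2$. So $d$ is a monotone TDG procedure.

Apply (3.1) with $S=\mathcal I_1=\mathcal I$ and all $p_i=1/2$. By (2.2), it forces $b(U;p)>0$ whenever $|U|>\varepsilon m+n$ and $p_i\le1/(2C)$ on $U$. If $1/(2C)>\varepsilon$, such a set exists for $p=W$ with probability tending to one as $m\to\infty$. This contradicts the validity of $b$.

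*(ii)* Let $\ell$ be the largest integer with $\varepsilon(2\ell+1)<1$. All limits are as $\varepsilon\to0$. Let $\mathcal I$ be the disjoint union of a set $A$ of size $\ell^2$ and a set $B$ that indexes the $\ell$-element subsets $G_i$ of $A$. Put
$$\tau=\alpha\ell^{\ell/4}/|B|\le1,\qquad\ell'=\lceil\ell-\ell^{2/3}\rceil.$$
For $i\in B$ and $A'\subseteq A$ of size $\ell'$, set $d(\{i\}\cup A';p)=1$ if
$$p_i\le\tau,\qquad p=0\text{ on }G_i,\qquad p\le1/\ell\text{ on }A'.$$
All other bounds are zero. This procedure is monotone.

To check validity, let $\pi=|A\cap\mathcal I_1|/|A|$. An error requires $\{i\}\cup A'\subseteq\mathcal I_0$.

- If $\pi\ge\ell^{-1/4}$, the number of null $p$-values in $A$ that are at most $1/\ell$ has mean at most $\ell-\ell^{3/4}$ and variance at most $\ell$. It reaches $\ell'$ with probability $o(1)$.
- If $\pi<\ell^{-1/4}$, an error almost surely requires $G_i\subseteq\mathcal I_1$. This holds for at most $\pi^\ell|B|$ indices $i$, so the error probability is at most $\pi^\ell|B|\tau\le\alpha$.

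Hence $d$ is a TDG procedure for small $\varepsilon$.

For $i\in B$, let $\mathcal I_1=\{i\}\cup G_i$, with $p_i=\tau$, with $p=0$ on $G_i$, and with $p=W$ elsewhere. By Chebyshev's inequality, with probability $1-o(1)$ some $A'\subseteq A\setminus G_i$ has $d(\{i\}\cup A';p)=1$. For $S=\{i\}\cup A'$ we have $\varepsilon|S\cup\mathcal I_1|<1$, so (3.2) implies $b(S;p^C)>0$.

Thus there is an event $F_i$, determined by $W_A$ and of probability at least $1-\alpha-o(1)$, on which $W_i\le\tau/C$ implies $b(\mathcal I;W)>0$. Now let all hypotheses be true and $p=W$. The first $i\in B$ with $W_i\le\tau/C$ is independent of $W_A$, so the validity of $b$ gives
$$\alpha\ge(1-\alpha-o(1))\big(1-e^{-|B|\tau/C}\big).$$
Since $\alpha<1/2$, the quantity $|B|\tau/C=\alpha\ell^{\ell/4}/C$ must stay bounded. As $\ell\sim1/(2\varepsilon)$, we obtain $\log C\ge(1/8-o(1))\,\varepsilon^{-1}\log(1/\varepsilon)$. ∎

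## Appendix C. Proof of Theorem 4

Fix an integer $r\ge\max(2,1/\varepsilon)$, and put
$$s=r^2,\qquad\beta=\frac1{6s},\qquad c=\frac{\beta}{3r\binom sr}.$$
Below, $K$ denotes constants that depend only on $r$ and $\alpha$.

Declare each $r$-element subset of $\mathcal I$ an *edge* independently with probability $m^{-3rc}$. Let $\mathcal G$ consist of the *cliques*, that is, the $s$-element sets all of whose $r$-element subsets are edges. A given $s$-element set is a clique with probability $m^{-\beta}$.

### C.1. Properties of the hypergraph

We use the inequality of McDiarmid (1989). If changing the $e$th of a set of independent variables changes a function by at most $c_e$, then the function deviates from its mean by more than $\Delta$ with probability at most $2\exp(-2\Delta^2/\sum_e c_e^2)$. With probability tending to one, the following all hold.

1. *There are at most $m^{r-3rc}$ edges.* This follows from Chebyshev's inequality.

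2. *For all $Q\subseteq\mathcal I$ and $0\le h\le s$, the number of cliques with at least $h$ elements in $Q$ is within $m^{s-1/3}$ of its mean.* Here $c_e\le m^{s-r}$, so each failure has probability at most $2\exp(-2m^{4/3})$. There are $(s+1)2^m$ pairs $(Q,h)$.

3. *Every set $A$ of size $h<r$ lies in at most $2m^{s-h-\beta}$ cliques.* The mean is at most $m^{s-h-\beta}$. For each $n\ge1$, at most $2^rm^n$ potential edges have $n$ elements outside $A$, and these have $c_e\le m^{s-h-n}$. Hence $\sum_ec_e^2\le Km^{2(s-h)-1}$, and a deviation of $m^{s-h-1/3}$ has probability at most $2\exp(-m^{1/3}/K)$. There are polynomially many sets $A$.

Fix such a hypergraph. Property 2 with $h=0$ gives $|\mathcal G|\ge m^{s-\beta}/K$. Let $J$ be uniform on $\mathcal G$. For $Q\subseteq\mathcal I$, $\nu=|Q|/m$ and $1\le h\le s$, we claim that
$$\mathrm P(|J\cap Q|\ge h+1)\le K\nu^h,\qquad\text{and}\qquad\mathrm P(|J\cap Q|\ge h)\le K\nu^h\ \text{ if }h<r.\tag{C.1}$$

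The second bound follows from property 3. For the first, if $\nu<m^{-\beta}$, counting all $s$-element sets gives the bound $Km^\beta\nu^{h+1}\le K\nu^h$. If $\nu\ge m^{-\beta}$, property 2 gives $\mathrm P(|J\cap Q|\ge h)\le K\nu^h+Km^{\beta-1/3}$, and $m^{\beta-1/3}\le m^{-\beta s}\le\nu^h$.

### C.2. The two bounds

*(i)* Let $b$ have an elementary test for each edge, with all thresholds equal to $m^{-1+2c}$. By property 1, the total cost is at most $m^{-rc}\le\alpha$ for large $m$. If all $p$-values in a clique $J$ are at most this threshold, then every $r$-element subset of $J$ is rejected. By (2.2), $\tilde b(J)=s-r+1\ge(1-\varepsilon)s$.

*(ii)* Let $b'$ have tests $(R_k,t_k,\zeta_k)$ with costs $a_k$. Define
$$b^*(S)=\max\sum_l\big(|U_l|-\zeta_{k_l}\big),$$
where the maximum is over finite, possibly empty, families of disjoint sets $U_l\subseteq S\cap R_{k_l}(p)$. Then $b^*\ge b'$, and
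$$b^*(U)-|U\setminus S|+b^*(S\setminus U)\le b^*(U\cap S)+b^*(S\setminus U)\le b^*(S).$$
By induction on the rounds of interpolation, $\check b'\le b^*$.

Put $\tau=m^{-1+c}$, $Q_k=\{i\in R_k:t_{ki}\ge\tau\}$ and $h_k=\zeta_k+1$. If $p\ge\tau$ on $J$, then $J\cap R_k(p)\subseteq J\cap Q_k$. Call test $k$ *useful* for $J$ if $|J\cap Q_k|>h_k$, or if $|J\cap Q_k|=h_k<r$. If no test is useful, then every positive term in $b^*(J)$ equals one and uses at least $r$ elements. In that case $\check b'(J)\le s/r\le\varepsilon s$.

A test can be useful only if $h=h_k$ is at most both $s$ and $n=|Q_k|$. We have $\mathrm P(\mathrm{Bin}(n,\tau)\ge h)\le a_k\le\alpha<1$, so Chebyshev's inequality gives $n\tau\le K$. Therefore
$$a_k\ge\binom nh\tau^h(1-\tau)^n\ge\frac{(n\tau)^h}K\ge\frac{m^c}K\Big(\frac nm\Big)^h.$$
By (C.1), test $k$ is useful with probability at most $Km^{-c}a_k$. Summing over $k$, the fraction of cliques with a useful test is at most $Km^{-c}$. This is below $\varepsilon$ for large $m$, uniformly in $b'$. ∎

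## Appendix D. Proofs of Corollary 5 and Theorem 6

### D.1. Proof of Corollary 5

Comparing the normal density with its shift gives $\bar\Phi(x+\Delta)\le e^{-\Delta x}\bar\Phi(x)$. Hence a non-null index has $p'_i\le p_i/C$ whenever $X_i\ge(\log C)/\Delta$.

Take $\mu_0=(\log C)/\Delta+\bar\Phi^{-1}(\varepsilon^2)$. By Markov's inequality, with probability at least $1-\varepsilon$, at most $\varepsilon m_1$ non-null indices violate this condition. By (2.2), changing that many $p$-values lowers $\tilde b$ by at most $\varepsilon m_1$. The result follows from Theorem 2. ∎

### D.2. Proof of Theorem 6

We use the bounds $e^{-(x+2)^2/2}\le\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$.

For the upper bound, take a $(\gamma-\varepsilon)$-cover attaining $q=q_{\gamma-\varepsilon}$. Let $b$ have an elementary test for each of its members, with all thresholds equal to $\alpha q$. The total cost is at most $\alpha$. Put
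$$\mu=\lambda_{\gamma-\varepsilon}+\sqrt{2\log(1/\alpha)}+\sqrt{2\log(2/\varepsilon)}.$$
Under $\mathrm P_{J,\mu}$, each $i\in J$ has $p_i>\alpha q$ with probability at most $\varepsilon/2$. With probability at least $1/2$, this happens for at most $\varepsilon s$ indices. Then every subset of $J$ of size greater than $\gamma s$ contains a rejected set, and (2.2) gives $\tilde b(J)\ge(1-\gamma)s$.

For the lower bound, suppose that a monotone TDG procedure $d$ meets the power requirement at $\mu$. Let $b$ and $C$ be given by Theorem 1 for $d$, with $\varepsilon/2$ in place of $\varepsilon$ and with $\delta=1/16$. Put
$$z=\sqrt{2\log(16/\varepsilon)},\qquad\tau=\bar\Phi(\mu+z).$$

Fix $J\in\mathcal G$. By Markov's inequality, more than $\varepsilon s/2$ indices in $J$ have $p_i<\tau$ with probability at most $1/8$. Since $\alpha+1/16+1/8<1/2$, there is a vector $x\in[0,1]^J$ with at most $\varepsilon s/2$ coordinates below $\tau$ and with
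$$\tilde b(J;x/C)\ge(1-\gamma-\varepsilon/2)s.$$

Any $U\subseteq J$ with $|U|>(\gamma+\varepsilon)s$ has a subset $U'$ of size greater than $(\gamma+\varepsilon/2)s$ on which $x\ge\tau$. By (2.2), $b(U';x/C)>0$. So $U$ contains the set of a test of $b$ whose thresholds are all at least $\tau/C$.

Since $b$ does not depend on $J$, the sets of all such tests form a $(\gamma+\varepsilon)$-cover $\mathcal R$, and
$$\sum_{R\in\mathcal R}(\tau/C)^{|R|}\le\alpha\le1/2.$$
Hence $q_{\gamma+\varepsilon}\ge\tau/C$, and
$$\lambda_{\gamma+\varepsilon}\le\mu+z+2+\sqrt{2\log C}\le\mu+K\sqrt{\log(1/\varepsilon)}.\qquad∎$$
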